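\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{\bf How Long Does Confounding Last? Sequential Transitions and the Returns to Schooling without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimates of the returns to educational transitions usually presume that all confounders are measured and that their effects are regular enough to be learned. In this paper, I show that both premises can be replaced by a limit on how long confounding lasts. Suppose that the outcome is bounded, that transitions occur at bounded rates, and that the confounders, measured or not, follow an unknown Markov process. Suppose also that, for every $r\ge r_0$, two individuals whose measured covariates lie within distance $r$ can be coupled so as to meet, with probability at least $c>0$, in a time of order $r^2$. If the covariate space has packing dimension $D\ne2$, a matching estimator with no tuning parameter recovers each component of the realized return to schooling with error of order $n^{-1/2}+n^{-1/D}+r_0$. On cubes, this rate is minimax up to a logarithmic factor in the middle term. When $D<2$ and $r_0=0$, there are uniformly valid confidence intervals of length $n^{-1/2}$. These results depend on transitions being spread over time. If a transition occurs on a single date, the minimax exponent tends to zero with $c$, even with one fully observed covariate.
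\end{abstract}

\noindent\textit{Keywords:} causal inference, matching, minimax estimation, time-varying confounding, education

\section{Introduction}

People acquire schooling one step at a time, and their circumstances change between steps \citep{Mare1980}. Grades, health and family finances influence who moves on, and they also influence later earnings. Any attempt to attribute the return to schooling to particular transitions must therefore contend with time-varying confounding. \citet{Heckman2018} do so with a latent factor model. \citet{Opacic2025} does so nonparametrically, by treating later transitions as monotonic mediators of earlier ones.

The nonparametric approach rests on two premises. The first is sequential ignorability, under which every confounder is measured. The second is that the propensity scores and outcome regressions can be estimated quickly enough for products of their errors to be negligible \citep[Theorem 3.2]{Opacic2025}. Conditions of this kind underlie debiased machine learning in general \citep{Chernozhukov2018}, as well as its continuous-time counterparts \citep{Rytgaard2022}. They cannot simply be dropped. For a point-in-time treatment with a continuous confounder and unrestricted nuisance functions, no estimator is uniformly consistent \citep{RobinsRitov1997}. Over H\"older classes in $d$ dimensions, root-$n$ estimation requires the two smoothness exponents to sum to at least $d/2$ \citep{Robins2009}. One would expect a long sequence of decisions to make both premises harder to defend.

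In this article, I show that a long sequence of decisions can instead take the place of both. Expected earnings, given a person's history, form a bounded martingale, so they are revised very little over a typical short period. If two similar people have some chance of being in identical circumstances at the end of that period, their expected earnings must already be close. This is so however irregularly their circumstances affect selection and earnings, and whether or not all of those circumstances are measured. The argument can fail on particular dates, but transitions that are spread over time mostly occur on typical ones.

The article makes three contributions. First, for bounded outcomes, bounded transition rates and confounders that satisfy a \textit{forgetting} condition, I show that a sequential matching estimator has error of order
\begin{equation}
n^{-1/2}+n^{-1/D}+r_0.\label{eq:rate}
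\end{equation}
Here $D\ne2$ is the dimension of the measured covariates, and $r_0^2$ is the time scale on which unmeasured differences fade. The dynamics of the confounders are unknown and are never estimated. Second, I show that for covariates in a cube all three terms are unavoidable, up to a logarithmic factor in the second. Dimension two is therefore the boundary for root-$n$ estimation in this model. Third, I show that sequential timing is responsible for the result. Under the same forgetting condition, a point-in-time transition can have an arbitrarily small minimax exponent.

The estimator descends from the redistribution algorithm of \citet{Efron1967}, its extension to markers by \citet{Malani1995}, and risk-set matching \citep{Li2001}. \citet{Abadie2006,Abadie2012} obtain a matching bias of order $n^{-1/d}$ and a martingale representation for a single treatment, assuming a Lipschitz regression function. The new point here is that the same order holds without that assumption, and is optimal. Two results in policy evaluation are also close in spirit. \citet{Mou2025} shows that ellipticity helps in estimating the value function of a diffusion with smooth coefficients. \citet{HuWager2023} use mixing to handle hidden states that do not confound treatment. Bounding differences of harmonic functions by the overlap of transition laws is a familiar device in probability \citep[e.g.][]{Benjamini2015}. My lower bounds use moment matching \citep{WuYang2016}, which \citet{Zeng2024} applied to a single treatment with discrete covariates.

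Section \ref{sec:model} defines the decomposition and states the assumptions. Section \ref{sec:est} presents the estimator and its error bound, Section \ref{sec:limits} gives the lower bounds, and Section \ref{sec:conc} concludes. All proofs are in the Supplemental Materials.

\section{Monotonic Transitions in Continuous Time}\label{sec:model}

\subsection{A Single Transition}

Let age $t$ run from $0$ to $1$. Let $T_1>0$ be the age at which an individual makes a transition, such as completing high school, with $T_1=\infty$ if this does not occur. An outcome $Y\in[0,1]$, such as an earnings rank, is recorded at $t=1$. We also observe a covariate process $Z_t$ in a separable metric space $(\mathcal Z,\varrho)$, with right-continuous paths that have left limits.

Let $Y(0)$ be the outcome that the individual would obtain if the transition were blocked. The \textit{realized return} is $\E[Y-Y(0)]$, which is the average effect on the treated multiplied by $\Pr(T_1\le1)$. Until age $T_1$, the individual's actual life coincides with the life in which the transition is blocked. The statistical problem is to reconstruct the remainder of that life.

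\subsection{Generalization to $K$ Transitions}

Now consider $K$ transitions, including the initial one, made at ages $T_1,\dots,T_K$. They are monotonic in the sense of \citet{Opacic2025}: transition $k+1$ can occur only after transition $k$. Let $L_t=\sum_k\I(T_k\le t)$ denote the level attained by age $t$. The data are $n$ independent copies of $(Z,L,Y)$.

Let $Y(k)\in[0,1]$ be the outcome when the first $k$ transitions take their natural course and the next is blocked, so that $Y(K)=Y$. Writing $\psi_k=\E[Y(k)]$, we have
\begin{equation}
\E[Y-Y(0)]=\sum_{k=1}^K\theta_k,\qquad\theta_k=\psi_k-\psi_{k-1}.\label{eq:decomp}
\end{equation}
The term $\theta_1$ is the direct return to the first transition. For $k\ge2$, $\theta_k$ is the continuation return along the path that passes through transitions $1,\dots,k$ and no further. Equation \ref{eq:decomp} is a telescoping sum of the kind used in structural nested models \citep{Robins1994}. It distinguishes the same paths as the decomposition of \citet{Opacic2025}, but averages each effect over the people who actually travel the path. It never requires forcing anyone to make a transition.

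\subsection{Assumptions}

Fix $k\in\{0,\dots,K-1\}$. Let $L^k_t\le k$ and $Z^k_t$ be the level and covariates when transition $k+1$ is blocked; their paths have the same regularity as those of $L$ and $Z$. Let $\G_t$ be a right-continuous filtration describing the individual's complete history in that world, \textit{including unmeasured variables}. The processes $L^k$ and $Z^k$ are adapted to it, and $Y(k)$ is $\G_1$-measurable. I impose the following for each $k$.

\begin{assumption}\label{a:cons}
Consistency: $(L_t,Z_t)=(L^k_t,Z^k_t)$ for $t<T_{k+1}$, and $Y=Y(k)$ if $T_{k+1}=\infty$.
\end{assumption}

\begin{assumption}\label{a:grad}
Gradual transitions: $\Pr(T_{k+1}>t\mid\G_1)=\exp(-\int_0^th_s\,ds)$ for a $\G$-progressive process $h$ with $0\le h_t\le B\,\I(L^k_t=k)$.
\end{assumption}

\begin{assumption}\label{a:forget}
Forgetting: there are an adapted state $X_t$ in Borel spaces $E_t$, Markov kernels $P_{t,s}$, and measurable maps $z_t$ and $f$ with the following properties. On $\{L^k_t=k\}$, we have $Z^k_t=z_t(X_t)$ and $Y(k)=f(X_1)$, and the law of $X_s$ given $\G_t$ is $P_{t,s}(X_t,\cdot)$. Further,
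\[
\|P_{t,s}(x,\cdot)-P_{t,s}(x',\cdot)\|_{\mathrm{TV}}\le1-c
\]
whenever $x,x'\in E_t$, $r>0$, $r\ge\max\{\varrho(z_t(x),z_t(x')),r_0\}$ and $s=t+Ar^2<1$.
\end{assumption}

\begin{assumption}\label{a:dim}
Dimension: for $0<r\le1$, any subset of $\mathcal Z$ whose pairwise distances all exceed $r$ has at most $C_0r^{-D}$ elements.
\end{assumption}

The constants satisfy $A,B,C_0,D>0$, $c\in(0,1)$ and $r_0\in[0,1]$. None needs to be known. Total variation distance is normalized to lie in $[0,1]$. I write $\mathcal P(r_0)$ for the set of all models satisfying Assumptions \ref{a:cons}--\ref{a:dim}, with the other constants held fixed.

Assumption \ref{a:grad} lets selection depend on the entire measured and unmeasured history in any way, provided that the rate is bounded. It does not impose ignorability given the observed data. Assumption \ref{a:forget} says that the futures of two people who look alike to within $r$ can be coupled so that, with probability at least $c$, they are in the same state a time $Ar^2$ later. This is the time a random walk needs to cover a distance $r$. Other scalings are obtained by raising the metric to a power. The condition says nothing about pairs farther apart than $A^{-1/2}$, so large differences may persist.

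The floor $r_0$ accommodates unmeasured confounding. Two people with identical measurements may differ in their full states, and $Ar_0^2$ is the time allowed for that difference to have a chance of disappearing. A permanent unmeasured trait, such as fixed ability, is not compatible with a small $r_0$.

\subsection{A Comparison with Smoothness Conditions}\label{sec:examples}

Two examples, verified in Supplementary Material \ref{app:ex}, illustrate Assumption \ref{a:forget}. In both, $\mathcal Z$ is the $d$-dimensional torus and $D=d$.

First, suppose that the state is a fully observed diffusion with bounded drift, whose covariance matrix is bounded above and away from zero. Then forgetting holds with $r_0=0$. The constants do not depend on any derivative of the coefficients, so both drift and volatility may oscillate arbitrarily fast.

Second, consider a panel with waves $\Delta$ apart, in which
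\begin{equation}
Z_{l+1}=Z_l+\Delta\,b_l(Z_l,U_l)+\sqrt\Delta\,\xi_l.\label{eq:panel}
\end{equation}
Here the $b_l$ are uniformly bounded and measurable, the $\xi_l$ are independent standard normal innovations, and $U_l$ is an unmeasured shock drawn afresh from an arbitrary law given $Z_l$. Then forgetting holds with $r_0=\sqrt\Delta$. Transitions that occur with probability $O(\Delta)$ per wave satisfy Assumption \ref{a:grad} once they are assigned random times within the wave.

The upper bound uses Assumption \ref{a:forget} only through one consequence. Call $V_t=\E[Y(k)\mid\G_t]$ the \textit{prognosis}. Take $r>0$ with $r\ge r_0$ and $s=t+Ar^2<1$. For almost every pair of histories at level $k$ at age $t$ whose covariates are within $r$, the two conditional laws of $V_s$ have a coupling $(V,V')$ with
\begin{equation}
\Pr(|V-V'|\le Ar)\ge c.\label{eq:weak}
\end{equation}
Indeed, $V_s$ is a function of $X_s$, so a maximal coupling of the states gives $\Pr(V=V')\ge c$. Condition \ref{eq:weak} involves no Markov property. It also allows permanent \textit{measured} covariates, such as family background, if the prognosis is Lipschitz in them and the rest of the state can be coupled as before.

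\section{Estimation}\label{sec:est}

To estimate $\psi_k$, I replace each individual who makes transition $k+1$ with a similar individual who has not yet made it. If the replacement later makes the transition, that person is replaced in turn.

\begin{enumerate}
\item Give every individual the weight $w_i=1$.
\item Go through the observed values of $T_{k+1}$ in increasing order. At each such age $t$, form the risk set of individuals at level $k$ just before $t$.
\item Pair the risk set greedily, by repeatedly pairing the two unpaired members whose covariates $Z_{t-}$ are closest. Break ties by index. If one member is left over, assign its nearest neighbor in the risk set as its partner.
\item Add the weight of the individual making the transition to that of his or her partner, and set the former to zero. If the risk set has no other member, discard the weight.
\item Using the final weights, set $\hat\psi_k=n^{-1}\sum_iw_iY_i$.
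\end{enumerate}

Let $\hat\psi_K$ be the sample mean of $Y$, and let $\hat\theta_k=\hat\psi_k-\hat\psi_{k-1}$.

\begin{theorem}[Error of sequential matching]\label{thm:upper}
Under Assumptions \ref{a:cons}--\ref{a:dim} with $D\ne2$, for all $n$ and $k$,
\[
\E|\hat\psi_k-\psi_k|\le C\big(n^{-1/2}+n^{-1/D}+r_0\big),
\]
where $C$ depends only on $(A,B,c,C_0,D)$. Twice this bound holds for each $\hat\theta_k$ and for their sum. The conclusion remains true if Assumption \ref{a:forget} is replaced by Condition \ref{eq:weak}.
\end{theorem}

A space of dimension two satisfies Assumption \ref{a:dim} for every $D>2$. In that case the error is therefore $O(n^{-1/2+\epsilon}+r_0)$ for every $\epsilon>0$. The bound does not grow with $K$, and it requires no lower bound on covariate densities or on the size of the risk sets. Letting $n\to\infty$ shows that the decomposition is identified when $r_0=0$, and that in general each component is identified to within $O(r_0)$.

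To see why the theorem holds, note that the squared revisions of the prognosis have expected sum at most one. The revision over a typical window of length $Ar^2$ is thus of order $r$. By forgetting, the gap between the prognoses of a matched pair is at most a constant times the size of their revisions. On average over ages, the prognosis therefore behaves like a Lipschitz function of the covariates. The meeting probability $c$ affects only the constant. Since typical matches are at distance at most of order $n^{-1/D}$, Equation \ref{eq:rate} follows.

For inference, split the sample into $G=\lceil\log n\rceil$ groups of size $n'=\lfloor n/G\rfloor$ and compute $\hat\theta_k$ in each. Let $\bar\theta_k$ and $\hat s^2$ be the mean and sample variance of these $G$ estimates.

\begin{cor}[Inference]\label{cor:ci}
If $D<2$ and $r_0=0$, the interval
\[
\bar\theta_k\pm z_{1-\alpha/2}\sqrt{\big(\hat s^2+G^{-1/4}/n'\big)/G}
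\]
has length $O_p(n^{-1/2})$ and asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal P(0)$.
\end{cor}

Thus, with one diffusing confounder, the whole decomposition admits root-$n$ inference without any rate condition on a nuisance estimator.

\section{The Limits of Estimation}\label{sec:limits}

Matching is a crude device, and one might expect a doubly robust or higher-order correction to improve the exponent. The next result shows that no estimator does. Throughout this section, $\mathcal Z=[0,1]^d$ and $\varrho(z,z')=\|z-z'\|_\infty^\gamma$ for some $\gamma\in(0,1]$. Assumption \ref{a:dim} then holds with $D=d/\gamma$ and $C_0=2^d$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix any $A,B>0$, $c\in(0,1)$ and $1\le k\le K$. There is a constant $C$ such that, for all large $n$ and all $r_0\in[0,1]$,
\[
\inf_{\tilde\theta}\sup_{\mathcal P(r_0)}\E|\tilde\theta-\theta_k|\ \ge\ C^{-1}\big(n^{-1/2}+n^{-1/D}(\log n)^{-7/2}+r_0\big),
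\]
where the infimum is over all estimators. The first two terms remain when the state is fully observed.
\end{theorem}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} show that the minimax exponent at $r_0=0$ is $\min(1/2,1/D)$. They also give the order of the worst-case error from transient unmeasured confounding: it is the square root of the time for which the confounder persists.

The exponent does not depend on $c$. The final result shows that this is a property of gradual transitions.

\begin{theorem}[A point-in-time transition]\label{thm:point}
Let $K=1$, $r_0=0$, $A\ge1$ and $c\in(0,1)$. In place of Assumption \ref{a:grad}, suppose that the transition can occur only at age $0$, with a probability of at most $1/2$ that depends only on the observed pre-transition covariate $Z_0$. Then, even with a fully observed state, the minimax mean absolute error for $\theta_1$ is, for all large $n$, at least
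\[
C^{-1}n^{-a(c)/D}(\log n)^{-7/2},\qquad a(c)=2\log_2\frac1{1-c}.
\]
\end{theorem}

For instance, with $D=1$ and $c=0.05$, the exponent for a point-in-time transition is below $0.15$. If the transition is gradual, the same class of confounder processes permits root-$n$ inference.

\section{Conclusion}\label{sec:conc}

I have shown that, when transitions occur at bounded rates and small differences between individuals are quickly forgotten, the realized return to schooling can be decomposed without modeling selection or earnings. The error separates into a sampling term, a matching term and a term for unmeasured confounding. On cubes, each term is necessary, the second up to logarithms.

Several questions remain open. I have not determined the logarithmic factor for $D>2$, nor whether the root-$n$ rate is attained exactly at $D=2$. Narrower classes of dynamics may permit faster rates. The results also do not address permanent unmeasured ability, or interventions that force a transition on a fixed date. Theorem \ref{thm:point} indicates that transitions concentrated on one date call for additional assumptions.

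Nothing in the argument is specific to education. It applies equally when the blocked event is dropout, a further birth, a divorce or an arrest, all of which are naturally spread over time. In each case, the persistence of the confounders is a question on which subject-matter knowledge can be brought to bear.

\newpage
\appendix
\section*{Supplemental Materials}

\section{Proofs for the matching estimator}

The case $k=K$ concerns a sample mean, so fix $k<K$ and write $S=T_{k+1}$. Take the version of $V_t\in[0,1]$ that is right-continuous with left limits. Constants $C$ depend only on $(A,B,c,C_0,D)$ and on a moment order $p$, which is chosen below as a function of $D$.

Given all blocked histories, the $S_i$ are independent and have densities on $[0,1]$. Almost surely, therefore, they are distinct and avoid the jump times of all blocked paths. We may thus describe the algorithm using current values in place of left limits.

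At every age $t$, let $\mathcal R_t$ be the set of individuals with $L^k_t=k$ and $S\ge t$, and pair it greedily. Let $j_t(i)$ be the partner of $i$. Let $r_i(t)$ be the distance within the pair, with $r_i(t)=\infty$ for a leftover member. Once the algorithm has formed all its pairs at distance at most $r$, the remaining members are pairwise more than $r$ apart. Hence
\begin{equation}
\#\{i\in\mathcal R_t:r_i(t)>r\}\le C_0r^{-D},\qquad0<r\le1.\label{eq:count}
\end{equation}

\subsection{Gaps in prognosis}

\begin{lem}\label{lem:gap}
For each $r>0$ with $r\ge r_0$, there is a nonnegative process $g(t,r)$, determined by an individual's blocked history, such that
\[
\E\int_0^1g(t,r)^2\,dt\le Cr^2.
\]
For each $t$, almost surely, $|V^i_t-V^j_t|\le g_i(t,r)+g_j(t,r)$ whenever $i$ and $j$ are at level $k$ with covariates within distance $r$.
\end{lem}

\begin{proof}
Let $\epsilon=Ar^2$. For $t\ge1-\epsilon$, put $g=1$. For $t<1-\epsilon$, put
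\[
g(t,r)=Ar+c^{-1/2}\,\E[(V_{t+\epsilon}-V_t)^2\mid\G_t]^{1/2},
\]
choosing a jointly measurable version. The inequality is trivial in the first case. In the second, fix the two histories and take the coupling in Condition \ref{eq:weak}. On an event $F$ of probability at least $c$,
\[
|V^i_t-V^j_t|\le|V^i_t-V|+Ar+|V'-V^j_t|.
\]
The left side is constant given the histories. Take expectations conditional on $F$, and use $\E[\,|W|\mid F]\le(\E W^2/c)^{1/2}$ for each of the two random terms. This proves the inequality.

The function $\phi(t)=\E V_t^2$ takes values in $[0,1]$. If $\epsilon<1$, orthogonality of martingale increments gives
\[
\int_0^{1-\epsilon}\E(V_{t+\epsilon}-V_t)^2\,dt=\int_0^{1-\epsilon}\{\phi(t+\epsilon)-\phi(t)\}\,dt\le\epsilon.
\]
In all cases, then, $\E\int_0^1 g^2\,dt\le2A^2r^2+2\epsilon/c+\epsilon$.
\end{proof}

\subsection{Moments of the weights}

Let $w_i(t)$ be the weight at age $t$. Write $\bar w_i(t)=\max_{s\le t}w_i(s)$ and $\bar w_i=\bar w_i(1)$.

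\begin{lem}\label{lem:w}
For every $p\ge1$, $\E\sum_i\bar w_i^{\,p}\le n\exp(3\cdot2^pB)$.
\end{lem}

\begin{proof}
For members of the risk set, $\bar w_i(t-)=w_i(t-)$. When $i$ passes its weight to $j$, the sum $\Sigma_t=\sum_i\bar w_i(t)^p$ rises by at most $2^p(w_i^p+w_j^p)$. Each member does so at rate at most $B$, and each is the partner of at most two others. Hence $\E\Sigma_t\le n+3\cdot2^pB\int_0^t\E\Sigma_s\,ds$. Since $\Sigma_t\le n^{p+1}$, Gronwall's inequality applies.
\end{proof}

\subsection{Error bound (Theorem \ref{thm:upper})}

Theorem \ref{thm:upper} follows at once from the next lemma.

\begin{lem}\label{lem:exp}
We can write $\hat\psi_k-\psi_k=U+R$, where $\E U=0$ and $\E U^4\le Cn^{-2}$. If $D>2$, then $\E|R|\le C(r_0+n^{-1/D})$. If $D<2$, then $\E|R|\le C(r_0+n^{-1/2-\eta})$ for some $\eta=\eta(D)>0$.
\end{lem}

\begin{proof}
For $i\in\mathcal R_t$, let $e_i(t)=V_t^{j_t(i)}-V^i_t$, where an absent partner has prognosis zero. Set $e_i(t)=0$ for $i\notin\mathcal R_t$, and let $N_i(t)=\I(S_i\le t)$. Anyone with positive final weight has $Y_i=Y_i(k)=V^i_1$. Summation by parts in $\sum_iw_i(t)V^i_t$ gives $\hat\psi_k-\psi_k=U_1+U_2+R$, where
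\begin{align*}
nU_1&=\sum_i(V^i_0-\psi_k)+\sum_i\int_{(0,1]}w_i(t-)\,dV^i_t,\\
nU_2&=\sum_i\int_0^1w_i(t-)e_i(t)\{dN_i(t)-h^i_t\,dt\},\\
nR&=\sum_i\int_0^1w_i(t-)e_i(t)h^i_t\,dt.
\end{align*}
Put $U=U_1+U_2$.

\medskip\noindent\textit{The martingale terms.} By Assumption \ref{a:grad}, the law of $(N(s))_{s\le t}$ given $\G_1$ depends only on $\G_t$. Thus $V$ remains a martingale when $N$ is added to the filtration.

On a grid $0=t_0<\dots<t_m=1$, replace the integrals in $U_1$ by the sums of $w_i(t_l)(V^i_{t_{l+1}}-V^i_{t_l})$. Individuals are independent, so these terms are martingale differences when ordered first by $l$ and then by $i$. Let $Q_i=1+\sum_l(V^i_{t_{l+1}}-V^i_{t_l})^2$. Burkholder's inequality for the bounded martingale $V^i$ gives $\E Q_i^4\le C$. Applying it again, and using Lemma \ref{lem:w}, the fourth moment of the discretized $nU_1$ is at most
\[
C\,\E\Big(\sum_i\bar w_i^2Q_i\Big)^2\le Cn\sum_i\E(\bar w_i^8+Q_i^4)\le Cn^2.
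\]
The weights are step functions and $V$ is right-continuous, so the sums converge almost surely as the mesh tends to zero. Therefore $\E U_1=0$ and $\E U_1^4\le Cn^{-2}$.

Conditionally on all blocked histories, $nU_2$ is the terminal value of a martingale with quadratic variation at most $\sum_i\bar w_i^2$. The Burkholder--Davis--Gundy inequality and Lemma \ref{lem:w} give the same two conclusions for $U_2$.

\medskip\noindent\textit{The remainder.} Let $\lambda$ be the uniform probability measure on pairs $(i,t)$. Then $|R|\le B\int\bar w\,|e|\,d\lambda$. Fix $p>2$ and let $W_p=(n^{-1}\sum_i\bar w_i^{\,p})^{1/p}$, so that $\E W_p^2\le C$ by Lemma \ref{lem:w}.

Suppose that a random set $\mathcal S$ of pairs $(i,t)$ has $i\in\mathcal R_t$ and $r_i(t)\le r$ throughout, where $r>0$ and $r\ge r_0$. Suppose also that $\lambda(\mathcal S)\le\pi$ for a constant $\pi$. Among paired members, $j_t$ is a bijection. Lemma \ref{lem:gap} and Fubini's theorem thus give $\E\int_{\mathcal S}e^2\,d\lambda\le Cr^2$. By the inequalities of H\"older and Cauchy--Schwarz,
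\begin{equation}
\E\int_{\mathcal S}\bar w\,|e|\,d\lambda\le\pi^{1/2-1/p}\,\E\Big[W_p\Big(\int_{\mathcal S}e^2\,d\lambda\Big)^{1/2}\Big]\le Cr\,\pi^{1/2-1/p}.\label{eq:holder}
\end{equation}
Without the restriction on $r_i(t)$, the bound $|e|\le1$ gives $C\pi^{1-1/p}$ instead.

Let $u=\max(r_0,n^{-1/D})$, let $u_j=2^ju$ for $j\ge0$, and fix $v\in(0,1]$. The pairs with $i\in\mathcal R_t$ are covered by the set $\{r_i(t)\le u\}$, the sets $\{u_j<r_i(t)\le2u_j\}$ for $u_j<v$, and the set $\{r_i(t)>v\}$. Equations \ref{eq:count} and \ref{eq:holder} yield
\[
\E|R|\le C\Big[u+\sum_{j:\,u_j<v}u_j\,(nu_j^D)^{-(1/2-1/p)}+(nv^D)^{-(1-1/p)}\Big].
\]

If $D>2$, take $v=1$ and choose $p$ with $D(1/2-1/p)>1$. Since $nu_j^D\ge2^{jD}$, the sum is at most $Cu$. The last term is at most $n^{-1/2}\le u$.

If $D<2$, take $v=n^{-1/(D+2)}$, so that $nv^D=v^{-2}$. The summands now increase geometrically. Both the sum and the last term are at most $Cv^{2-2/p}$. For $p$ large, $(2-2/p)/(D+2)>1/2$. Since also $1/D>1/2$, the result follows.
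\end{proof}

\subsection{Inference (Corollary \ref{cor:ci})}

Consider any sequence of models in $\mathcal P(0)$. By Lemma \ref{lem:exp}, the error in group $g$, multiplied by $\sqrt{n'}$, has the form $\tilde U_g+\tilde R_g$. The $\tilde U_g$ are independent and identically distributed, with mean zero, variance $\tau^2$ and bounded fourth moment. Moreover, $\E\sum_g|\tilde R_g|\le CG(n')^{-\eta}$, which is smaller in order than every power of $1/G$.

It follows that $n'\hat s^2=\tau^2+O_p(G^{-1/2})$. Hence
\[
n'\hat s^2+G^{-1/4}=(\tau^2+G^{-1/4})\{1+o_p(1)\},
\]
and the studentized error equals $\sum_g\tilde U_g/\{G(\tau^2+G^{-1/4})\}^{1/2}+o_p(1)$. This sum has variance at most one, and the fourth moments of its terms add up to $O(G^{-1/2})$. By Lyapunov's theorem, every subsequential limit is a centered normal law with variance at most one, possibly degenerate. This gives the coverage claim. The length claim follows from $\tau^2\le C$. \qed

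\section{Proofs of the lower bounds}

I use the method of two fuzzy hypotheses \citep[Chapter 2]{Tsybakov2009} in the following form. Suppose that, under two priors on the model, the means of $\theta$ differ by $g_n$ and its standard deviations are $o(g_n)$. Suppose also that the two marginal laws of the sample are at total variation distance $o(1)$. Then the minimax mean absolute error is at least $g_n/5$ for large $n$. Indeed, under one of the priors, any estimator lies at least $g_n/2$ from the prior mean with probability at least $1/2-o(1)$.

\subsection{A building block}

Fix integers $J,\nu\ge1$ and a number $q\in(0,1]$, and put $H=\nu(2J^2+q)$. A \textit{block} consists of $\nu$ pairs of sites. Each pair has parameters $I\in\{1,\dots,J\}$ and $\sigma\in\{-1,1\}$.

An individual entering the block draws a site. Given the site, two independent draws determine whether the individual makes the transition and which move, $+1$ or $-1$, the individual makes in the blocked world. For each pair, the probabilities are as follows.
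\[
\begin{array}{lccc}
\hline
&\text{probability of site}&\text{probability of transition}&\text{mean move}\\
\hline
\text{first site}&(I^2+q)/H&q/(I^2+q)&\sigma/I^2\\
\text{second site}&(2J^2-I^2)/H&0&-\sigma/(2J^2-I^2)\\
\hline
\end{array}
\]
The move is observed only if there is no transition. The five observable events for the pair therefore have probabilities
\begin{equation}
\frac qH,\qquad\frac{I^2\pm\sigma}{2H},\qquad\frac{2J^2-I^2\mp\sigma}{2H}.\label{eq:five}
\end{equation}
These correspond to a transition, a move of $\pm1$ from the first site, and a move of $\pm1$ from the second. Whatever the parameters, each pair has probability $1/\nu$, the probability of a transition is $\nu q/H$, and the observed move is fair. In the blocked world, by contrast, the mean move is
\begin{equation}
v=\frac qH\sum_{\text{pairs}}\frac\sigma{I^2},\qquad|v|\le\frac q2.\label{eq:v}
\end{equation}

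Under the priors $\Pi_+$ and $\Pi_-$, the pairs are independent, with
\[
\Pr(I=i)=\frac{i^2}{J4^{J-1}}\binom{2J}{J+i},\qquad\sigma=\pm(-1)^{I-1}.
\]

\begin{lem}\label{lem:block}
The prior mean of $v$ under $\Pi_\pm$ is $\pm\bar v$, where $\bar v\ge qJ^{-7/2}/3$. Any product of at most $J-1$ of the probabilities in Equation \ref{eq:five}, all for one pair, has the same mean under both priors.
\end{lem}

\begin{proof}
For every polynomial $P$ of degree below $2J$, we have $\sum_{i=-J}^J(-1)^i\binom{2J}{J+i}P(i)=0$. Taking $P=1$ gives, under $\Pi_+$,
\[
\E[\sigma/I^2]=\frac2{J4^J}\binom{2J}J\ge J^{-3/2}.
\]
This proves the first claim. Taking $P(i)=i^{2j+2}$ gives $\E[\sigma I^{2j}]=0$ for $0\le j\le J-2$. Since $\sigma^2=1$, a product of at most $J-1$ of the probabilities has the form $P_1(I^2)+\sigma P_2(I^2)$ with $\deg P_2\le J-2$. Its mean is $\E P_1(I^2)$ under either prior.
\end{proof}

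\subsection{Gradual transitions (Theorem \ref{thm:lower})}

It suffices to prove the bound for each of the three terms separately. I first treat $K=k=1$.

\medskip\noindent\textit{The model.} Let $b=\min\{B/2,(1-c)/4\}$, and fix an integer $\kappa\ge32/\{A(1-c)^2\}$. For an even integer $m\ge8$, put $N=\kappa m^2$, $q=b/N$ and $\omega=2\pi/m$.

Each individual has a position $x\in\{0,\dots,m-1\}$, taken modulo $m$. The initial position is even, with probabilities $(2/m)(1+\cos\omega x)$. Divide $[0,1)$ into $N$ equal periods, numbered from zero, and attach a separate block to each period $l$ and position $x\equiv l\pmod2$. At the start of a period, the individual draws a site from the relevant block. At its end, the move is added to the position. The state consists of the position and the site.

The outcome is $Y(0)=(1+\sin\omega x)/2$, evaluated at the final position. If a transition occurs, its time is uniform on the period. The transition rate is then at most $Nq/I^2\le b$, so Assumption \ref{a:grad} holds. After a transition, the covariate is set to a fixed point and $Y=0$. By Equation \ref{eq:five}, $\E Y$ does not depend on the parameters. Estimating $\theta_1=\E Y-\psi_0$ is therefore equivalent to estimating $\psi_0$.

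\medskip\noindent\textit{Forgetting.} Take two states in the same period with $|x-x'|\le2mr$, where $r\ge1/m$. After the next move, their positions differ, modulo $m$, by an even number no larger than $4mr$. Within time $Ar^2$ there are $j\ge A\kappa m^2r^2-2\ge A\kappa m^2r^2/2$ further moves.

By Equation \ref{eq:v}, the law of these further moves is within total variation distance $Nq=b$ of a fair random walk, for each of the two states. Two fair walks that start $2a$ apart are within distance $a/\sqrt j$ after $j$ moves, because the binomial law is unimodal with largest probability at most $j^{-1/2}$. The law of the current site depends only on the period and position. The two transition laws are therefore within
\begin{equation}
2b+\sqrt{8/(A\kappa)}\le1-c.\label{eq:mix}
\end{equation}

\medskip\noindent\textit{Separation.} Draw all blocks independently from $\Pi_\pm$. A path uses one block per period, so the prior mean of $\psi_0$ is its value for a walk with independent moves of mean $\pm\bar v$. The initial position has $\E e^{\mathrm i\omega x}=1/2$. The prior mean is therefore
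\[
\tfrac12\pm\tfrac14\operatorname{Im}\big[(\cos\omega+\mathrm i\,\bar v\sin\omega)^N\big].
\]
The power has modulus at least $\cos^N\omega\ge e^{-4\pi^2\kappa}$. Its argument is $N\arctan(\bar v\tan\omega)$, which lies between $N\bar v\omega/2$ and $1/2$. By Lemma \ref{lem:block}, the two prior means differ by at least
\begin{equation}
C^{-1}J^{-7/2}/m.\label{eq:sep}
\end{equation}

\medskip\noindent\textit{The term $r_0$.} Suppose that $r_0>0$. Take $J=\nu=1$ and $m=8\lceil1/r_0\rceil$, so that each prior is a single model. Leave the site unmeasured by setting $Z=(x/m,0,\dots,0)$.

States whose covariates are within $r\ge r_0$ have $r\ge1/m$ and $|x-x'|\le mr$. Equation \ref{eq:mix} thus gives Assumption \ref{a:forget}. By Equation \ref{eq:five}, the two models have the same observed law. By Equation \ref{eq:sep}, their values of $\theta_1$ differ by at least $r_0/C$.

\medskip\noindent\textit{The term $n^{-1/D}(\log n)^{-7/2}$.} This term matters only when $D>2$. I now make the site observable. Let $\ell=\lfloor m^{1/\gamma-1}\rfloor$, and consider the grid of points $(i_1,\dots,i_d)/(\ell m)$ with $0\le i_1,\dots,i_d<\ell m$. Assign to position $x$ the points with $\lfloor i_1/\ell\rfloor=x$. There are at least $2^{-d}m^{D-1}$ of them. With $\nu=\lfloor2^{-d-1}m^{D-1}\rfloor$, each site at that position can therefore have its own point, which serves as the covariate.

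If two distinct points are within $\varrho$-distance $r$, then $r\ge(\ell m)^{-\gamma}\ge1/m$ and $|x-x'|\le mr+1\le2mr$. By Equation \ref{eq:mix}, every parameter value gives a model in $\mathcal P(0)\subseteq\mathcal P(r_0)$.

Take $J=\lceil\log n\rceil$, and let $m$ be the smallest even integer, at least $8$, with $m\nu\ge4n$. Then $m$ is of order $n^{1/D}$. Observed moves are fair and initial probabilities are at most $4/m$. Each individual therefore visits a given pair with probability at most $4/(m\nu)\le1/n$. The probability that some pair has $J$ or more visitors is at most $Nm\nu/J!$, which tends to zero because $Nm\nu$ is polynomial in $n$.

Up to factors that are free of the parameters, the likelihood is a product of the probabilities in Equation \ref{eq:five}, one for each visit. By Lemma \ref{lem:block} and independence across pairs, the two marginal likelihoods agree on every sample in which all pairs have fewer than $J$ visitors. Their total variation distance is thus $o(1)$.

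It remains to bound the prior variance. Let $p_l(x)$ be the probability of position $x$ in period $l$ in the blocked world. Changing one pair in block $(l,x)$ leaves $p_l(x)$ unchanged and alters that block's $v$ by at most $q/\nu$. It therefore alters $\psi_0$ by at most $p_l(x)q/\nu$. The Efron--Stein inequality gives
\[
\operatorname{Var}(\psi_0)\le\E\sum_{l,x}\nu\,p_l(x)^2\,\frac{q^2}{\nu^2}\le\frac{Nq^2}\nu\le\frac1{m^2\nu}.
\]
Since $\nu$ grows polynomially in $n$, the standard deviation is negligible relative to Equation \ref{eq:sep}. This gives the required term.

\medskip\noindent\textit{The term $n^{-1/2}$.} Let the state be constant until age $1$, and let the transition rate be $b$. Let $Y(0)$ be a Bernoulli variable with mean $p$, revealed at age $1$, and let $Y=0$ after a transition. Then $\theta_1=-(1-e^{-b})p$. The usual two-point comparison of $p=1/2$ with $p=1/2+n^{-1/2}/4$ gives the bound.

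\medskip\noindent\textit{General $k$.} Let transitions $1,\dots,k-1$ occur at rate $B$ before age $1/2$ and never afterwards, and let transitions beyond $k$ never occur. For those at level $k-1$ at age $1/2$, run the preceding constructions for transition $k$ at double speed on $[1/2,1]$. At all other ages and levels the state is constant, and individuals who end at other levels have outcome zero.

Doubling the speed preserves Assumption \ref{a:forget}, since total variation distance cannot increase along a Markov chain. It also keeps the rate at most $2b\le B$. The target is multiplied by the probability of reaching level $k-1$ by age $1/2$, which is a positive constant. The sample can be simulated from a sample of size $n$ in the one-transition model, so all three bounds carry over. \qed

\subsection{A point-in-time transition (Theorem \ref{thm:point})}

Use a single block at age $0$, with $q=1$, $\nu=n$ and $J=\lceil\log n\rceil$. The transition probability is at most $1/2$. Place the $2n$ sites at points of the cube with pairwise $\varrho$-distances at least $\delta$, where $\delta$ is of order $n^{-1/D}$.

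Let $t_j=2^jA\delta^2$ for $j\ge0$. In the blocked world, the state is the site until $t_0$, when it becomes the sign of the move. At each $t_j<1$, including $t_0$, the sign is replaced with probability $c$ by a fresh fair sign. During $[t_j,t_{j+1})$, the two signs are represented by two covariate values at distance $2^{j/2}\delta$. This distance is below one, because $t_j<1$ and $A\ge1$. Let $Y(0)$ indicate that the final sign is positive. After a transition, the covariate is fixed and $Y=0$.

If two distinct states at age $t$ are within distance $r$ and $t+Ar^2<1$, then $(t,t+Ar^2]$ contains some $t_j$. A replacement at that age makes the two laws overlap by at least $c$. Hence Assumption \ref{a:forget} holds with $r_0=0$.

Let $M\le1+2\log_2(1/\delta)$ be the number of replacement dates. Then $\E Y$ is free of the parameters, and
\[
\psi_0=\tfrac12+\tfrac12(1-c)^Mv,\qquad(1-c)^M\ge(1-c)\,\delta^{a(c)}.
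\]
Under $\Pi_\pm$, the mean of $v$ is $\pm\bar v$ with $\bar v\ge J^{-7/2}/3$, and its standard deviation is at most $n^{-1/2}$.

The data can be simulated from the events in Equation \ref{eq:five} without knowing the parameters. The probability that some pair has $J$ or more visitors is at most $n/J!=o(1)$. By Lemma \ref{lem:block}, the two marginal laws of the sample are at distance $o(1)$. The method of two fuzzy hypotheses now gives the lower bound $C^{-1}\delta^{a(c)}J^{-7/2}$. \qed

\section{Further details on the examples}\label{app:ex}

\textit{Diffusions.} Let $dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t$ on the torus, with $|b|\le\Lambda$ and with the eigenvalues of $\sigma\sigma^\top$ in $[\Lambda^{-1},\Lambda]$. Take the coefficients to be smooth, so that the process is well defined, but place no bound on their derivatives.

For continuous $\varphi$ with values in $[0,1]$, the function $P_{t,s}\varphi$ solves the backward equation. The interior H\"older estimate of \citet{KS1981} gives
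\[
|P_{t,s}\varphi(x)-P_{t,s}\varphi(x')|\le C\big(|x-x'|/\sqrt{s-t}\big)^{\beta},
\]
where $C$ and $\beta>0$ depend only on $d$ and $\Lambda$. For $|x-x'|\le r$ and $s=t+Ar^2$, the total variation distance is thus at most $CA^{-\beta/2}$. This is at most $1/2$ for large $A$. The exponent $\beta$ affects only the constant in Theorem \ref{thm:upper}.

\medskip\noindent\textit{Panels.} In Equation \ref{eq:panel}, let $|b_l|\le\Lambda$, and hold the state $(Z_l,U_l)$ constant between waves. By Pinsker's inequality, the law of the covariate after $j$ waves is within $\Lambda\sqrt{j\Delta}$ of its law without drift. The current shock is drawn from the same kernel for both individuals. Two states whose covariates are within $r$ therefore have laws within
\[
2\Lambda\sqrt{j\Delta}+r/\sqrt{j\Delta}
\]
after $j\ge1$ waves. For $r\ge\sqrt\Delta$, choose $j$ with $16r^2\le j\Delta\le17r^2$. If $A\ge17$ is large enough in terms of $\Lambda$, then $Ar^2<1$ makes this bound at most $1/2$. The distance cannot increase afterwards, so Assumption \ref{a:forget} holds with $r_0=\sqrt\Delta$.

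Finally, suppose that a transition has conditional probability $p\le\min(B\Delta,1)/2$ in a given wave. Assigning it a uniform time within the wave gives a rate of at most $p/\{\Delta(1-p)\}\le B$.

\end{document}
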